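\documentclass[onecolumn]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage{cite}

\title{\LARGE \bf Type-I Turing Instability of Three Molecules with a Single
Diffuser: A Short Proof Based on Positive Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For reaction-diffusion systems of three molecules of which only one diffuses,
Miyazako, Hori and Hara found explicit inequalities for Type-I Turing
instability, that is, instability dominated by a finite spatial mode. This
paper gives a short, self-contained proof of their theorem.
(i) We observe that, for stable local reactions, one translation of the complex
plane makes all coefficients of the characteristic cubic positive, for every
spatial mode at once.
(ii) We then read all of the inequalities from one polynomial of degree at most
two.
(iii) The same polynomial connects the inequalities to the definition of Type-I
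instability. They are equivalent to it when the wavenumber is continuous, and
also on sufficiently long intervals, apart from one equality case that we
determine exactly.
\end{abstract}

\section{Introduction}
Diffusion can destabilize an equilibrium that is stable under the reactions
alone \cite{Turing1952}. When a single species diffuses, as in models of cells
that exchange one signaling molecule, the largest growth rate may be approached
only as the wavenumber tends to infinity, and then no wavelength is selected.
Miyazako, Hori and Hara \cite{Miyazako2013} called the instability Type-I when a
finite mode grows fastest. Their main result,
\cite[Theorem 2]{Miyazako2013}, turns their root locus conditions for Type-I
instability of three molecules into explicit inequalities.

\smallskip
Their proof distinguishes three configurations of the eigenvalues of the
non-diffusing subsystem. In each one it splits the characteristic equation into
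real and imaginary parts, eliminates the frequency, and examines the expanded
coefficients of the resulting equation. Zero frequency is a further case. The
link between the root locus conditions and the instability is a separate lemma,
which is justified informally. Hori, Miyazako, Kumagai and Hara
\cite[Definition 1 and Theorem 3]{Hori2015} later treated a strict variant of the
notion, assuming among other things that the subsystem has no eigenvalue on the
imaginary axis. Our comparison is with the proof in \cite{Miyazako2013}; we have
not examined the proof of that variant.

\smallskip
We contribute the following.
\begin{itemize}
\item[(i)] For stable local reactions, we show that the sign of one polynomial
$H(\lambda)$, of degree at most two, tells on which side of the critical
vertical line the rightmost pole lies.
\item[(ii)] We deduce the theorem of \cite{Miyazako2013}, boundary cases
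included. No frequency is eliminated, and the only translated coefficients ever
expanded are one value of a quadratic and one derivative of a cubic.
\item[(iii)] We prove the link to the definition of Type-I instability, and
identify an equality case in which it depends on the exact length of the domain.
\end{itemize}

The tools are classical. Translating the imaginary axis before applying the
Routh--Hurwitz criterion is the textbook test of relative stability, and the
translation that we use already appears in \cite[Definition 1]{Hori2015}. The
criterion is widely used for three-component systems
\cite{Anma2012,Hata2014,Villar2023,Munnich2025}. When the subsystem is stable,
$H$ is the quadratic obtained in the appendix of \cite{Miyazako2013}. The saving
here is that the signs of the translated coefficients follow from the location
of the roots, so that one formula serves for all three configurations.

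\smallskip
Section 2 fixes the model and the definitions. Section 3 constructs $H$, and
Section 4 proves the main theorem. Section 5 contains two examples, and Section 6
is a summary. The proof of contribution (iii), on which the main theorem does
not depend, is in the Appendix.

\smallskip
We write $j$ for the imaginary unit and $|M|$ for the determinant of $M$. A
matrix or polynomial is Hurwitz if all of its eigenvalues or roots have negative
real part.

\section{Formulation and Definition of Type-I Turing Instability}
Linearization at a homogeneous equilibrium gives
\begin{align}
\frac{\partial \bm x}{\partial t}
 = A\bm x+\mathrm{diag}(0,0,\mu)\frac{\partial^2\bm x}{\partial \xi^2},
\qquad \xi\in[0,L],
\label{model}
\end{align}
with Neumann boundary conditions, where $A\in\mathbb R^{3\times3}$ and $\mu>0$.
The upper left $2\times2$ block $\tilde A$ of $A$ describes the non-diffusers.
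Put
\begin{align*}
d(s)&:=|sI-A|=s^3+\alpha_2s^2+\alpha_1s+\alpha_0,\\
n(s)&:=|sI-\tilde A|=s^2+\tilde\alpha_1s+\tilde\alpha_0 .
\end{align*}
The mode $\cos(k\pi\xi/L)$ evolves by the matrix $A-\mathrm{diag}(0,0,\lambda)$
with the gain $\lambda=\lambda_k:=\mu(k\pi/L)^2$. A determinant is linear in its
last column, so this matrix has the characteristic polynomial
\begin{align*}
p(\lambda,s)=d(s)+\lambda n(s).
\end{align*}

Let $\rho(\lambda)$ be the largest real part of a root of $p(\lambda,\cdot)$, and
let $\beta$ be the largest real part of a root of $n$. As in
\cite{Miyazako2013}, the poles of the infinite mode are the roots of $n$, so we
set $\rho(\infty):=\beta$. We consider two sets of gains: the actual set
$\Lambda_L:=\{\lambda_0,\lambda_1,\dots\}$, and the continuum $[0,\infty)$
described by the root locus.

\medskip\noindent
{\bf Definition 1.~}{\it
Let $\Lambda$ be $\Lambda_L$ or $[0,\infty)$. The system (\ref{model}) is Type-I
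Turing unstable on $\Lambda$ if $A$ is Hurwitz and some $\lambda_*\in\Lambda$
satisfies $\rho(\lambda_*)\ge0$ and $\rho(\lambda_*)\ge\rho(\lambda)$ for all
$\lambda\in\Lambda\cup\{\infty\}$.}

\medskip
For $\Lambda=\Lambda_L$, this restates \cite[Definitions 1--3]{Miyazako2013}. The
growth rate of the dominant mode must reach both $0$ and $\beta$, so the critical
line is $\mathrm{Re}[s]=\gamma$, where
\begin{align*}
\gamma:=\max(0,\beta).
\end{align*}

\section{Characterization of the Growth Rate by One Polynomial}
We use the following fact, which is seen by multiplying out real linear and
quadratic factors.
\begin{itemize}
\item[(P)] A real monic polynomial with all roots in the open (respectively,
closed) left half-plane has positive (respectively, non-negative) coefficients.
\end{itemize}
The first lemma is the classical Routh--Hurwitz criterion for cubics. The
identity in its proof is also well known; see for example
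\cite[Eq.~(14) of the arXiv version]{Hata2014}.

\medskip\noindent
{\bf Lemma 1.~}{\it
Let $c_0,c_1,c_2>0$. Then $z^3+c_2z^2+c_1z+c_0$ has a negative root, and the real
parts of its other two roots both have the sign ($+$, $0$ or $-$) of
$c_0-c_1c_2$.}

\medskip\noindent
{\bf Proof.~}
The cubic has a real root, which must be negative. Hence it equals
$(z+r)(z^2+uz+v)$ with $r>0$ and $v=c_0/r>0$. Since $v>0$, the real parts of both
roots of the quadratic factor have the sign of $-u$. Finally,
$c_0-c_1c_2=rv-c_1(r+u)=-u(r^2+c_1)$, because $c_1=v+ru$. $\hfill\Box$

\medskip
Now move the origin to $\gamma$, writing
\begin{align*}
d(\gamma+z)=z^3+a_2z^2+a_1z+a_0,\qquad n(\gamma+z)=z^2+b_1z+b_0,
\end{align*}
and define
\begin{align}
H(\lambda)&:=(a_2+\lambda)(a_1+\lambda b_1)-(a_0+\lambda b_0)\notag\\
&\phantom{:}=b_1\lambda^2+(a_1+a_2b_1-b_0)\lambda+(a_1a_2-a_0).
\label{H}
\end{align}

\medskip\noindent
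{\bf Lemma 2.~}{\it
Let $A$ be Hurwitz. Then all $a_i>0$, all $b_i\ge0$, and $H(0)>0$. For each
$\lambda\ge0$, the number $\rho(\lambda)-\gamma$ has the sign of $-H(\lambda)$,
and $p(\lambda,\cdot)$ has a root on the line $\mathrm{Re}[s]=\gamma$ if and only
if $H(\lambda)=0$.}

\medskip\noindent
{\bf Proof.~}
By (P), $\gamma\ge0$ gives $a_i>0$, and $\gamma\ge\beta$ gives $b_i\ge0$. Thus
\begin{align*}
p(\lambda,\gamma+z)=z^3+(a_2+\lambda)z^2+(a_1+\lambda b_1)z+(a_0+\lambda b_0)
\end{align*}
has positive coefficients, and Lemma 1 gives both claims about its roots. In
particular, $H(0)>0$ because $\rho(0)<0\le\gamma$. $\hfill\Box$

\section{Conditions for Type-I Turing Instability}
\subsection{The main theorem}
The root locus conditions of \cite{Miyazako2013} are the following.
\begin{itemize}
\item[(i)] $A$ is Hurwitz.
\item[(ii-a)] $\tilde A$ is Hurwitz, and $p(\lambda,j\omega)=0$ for some
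$\lambda>0$ and $\omega\in\mathbb R$.
\item[(ii-b)] $\tilde A$ is not Hurwitz, and $p(\lambda,\beta+j\omega)=0$ for
some $\lambda>0$ and $\omega\in\mathbb R$.
\end{itemize}

\medskip\noindent
{\bf Theorem 1} (\cite[Theorem 2]{Miyazako2013}){\bf .~}{\it
For every $A\in\mathbb R^{3\times3}$, condition {\rm (i)} is equivalent to
\begin{itemize}
\item[\rm (I)] $\alpha_2>0$, \ $\alpha_1\alpha_2-\alpha_0>0$, \ $\alpha_0>0$.
\end{itemize}
When it holds, {\rm (ii-a)} and {\rm (ii-b)} are equivalent, respectively, to
\begin{itemize}
\item[\rm (II-A)] $\tilde\alpha_1>0$, \ $\tilde\alpha_0>0$, \
$\alpha_1+\tilde\alpha_1\alpha_2-\tilde\alpha_0
\le-2\sqrt{\tilde\alpha_1(\alpha_1\alpha_2-\alpha_0)}$;
\item[\rm (II-B)] $\tilde\alpha_1\le0$, \
$\tilde\alpha_1^2-4\tilde\alpha_0<0$, \
$\kappa:=-\tilde\alpha_1^2+\tilde\alpha_0+\tilde\alpha_1\alpha_2-\alpha_1>0$.
\end{itemize}}

The proof in \cite{Miyazako2013} also assumes (i) for the last two equivalences.
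Without it, the square root need not be real.

\medskip\noindent
{\bf Proof.~}
Either of (i) and (I) makes all $\alpha_i$ positive, so they are equivalent by
Lemma 1. Assume that they hold. The equation in each of (ii-a) and (ii-b) asks
for a root on $\mathrm{Re}[s]=\gamma$, that is, by Lemma 2, for a positive zero
of $H$. Since $H(0)>0$, such a zero exists if and only if
\begin{align}
H(\lambda)\le0\quad\text{for some }\lambda>0.
\label{test}
\end{align}

\noindent
{\bf Case 1: $\tilde A$ is Hurwitz.~}
This means $\tilde\alpha_1,\tilde\alpha_0>0$, so (ii-b) and (II-B) both fail.
Here $\gamma=0$, and
\begin{align*}
\frac{H(\lambda)}{\lambda}
=\tilde\alpha_1\lambda+\frac{\alpha_1\alpha_2-\alpha_0}{\lambda}
+(\alpha_1+\tilde\alpha_1\alpha_2-\tilde\alpha_0).
\end{align*}
By the inequality of arithmetic and geometric means, the sum of the first two
terms has minimum $2\sqrt{\tilde\alpha_1(\alpha_1\alpha_2-\alpha_0)}$ over
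$\lambda>0$. Hence (\ref{test}) is equivalent to (II-A).

\smallskip\noindent
{\bf Case 2: $\tilde A$ is not Hurwitz.~}
Now (ii-a) and (II-A) both fail, and $\gamma=\beta$. If the roots of $n$ are
real, then $b_0=n(\beta)=0$, so (\ref{H}) has no negative coefficient. Thus
(\ref{test}) fails, as does the second inequality of (II-B).

If the roots are not real, then $\gamma=-\tilde\alpha_1/2\ge0$, the first two
inequalities of (II-B) hold, and $b_1=n'(\gamma)=0$. So $H$ is affine, with slope
\begin{align*}
a_1-b_0=d'(\gamma)-n(\gamma)
=\left(\tfrac34\tilde\alpha_1^2-\tilde\alpha_1\alpha_2+\alpha_1\right)
-\left(\tilde\alpha_0-\tfrac14\tilde\alpha_1^2\right)=-\kappa .
\end{align*}
Hence (\ref{test}) holds if and only if $\kappa>0$. $\hfill\Box$

\medskip\noindent
{\bf Remark 1.~}
For Hurwitz $A$, fact (P) shows that $p(\lambda,\gamma+z)$ has positive
coefficients for any number of molecules. It therefore has no real root $z\ge0$,
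so a dominant pole at a finite gain is never real (compare
\cite[Proposition 1]{Miyazako2013}). For two molecules it is a quadratic with
positive coefficients, hence Hurwitz, and Type-I instability is impossible. This
is \cite[Theorem 1]{Miyazako2013}. $\hfill\Box$

\subsection{From the inequalities to the dominant mode}
To pass between continuous and discrete gains, \cite{Miyazako2013} makes the
following assumption on $L$. We use it only where it is named.

\medskip\noindent
{\bf Assumption 1.~}{\it
If $\rho(\lambda)>0$ for some $\lambda>0$, then $\rho(\lambda)>0$ for some
$\lambda\in\Lambda_L\cup\{\infty\}$.}

\medskip
The next theorem takes the place of \cite[Lemma 3]{Miyazako2013} for three
molecules. It is proved in Appendix \ref{app}.

\medskip\noindent
{\bf Theorem 2.~}{\it
The system (\ref{model}) is Type-I Turing unstable on $[0,\infty)$ if and only if
{\rm (I)} and one of {\rm (II-A)}, {\rm (II-B)} hold. These conditions are also
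necessary on every $\Lambda_L$. Conversely, given {\rm (I)}, the system is Type-I
Turing unstable on $\Lambda_L$
\begin{itemize}
\item[\rm (a)] for every $L$, if {\rm (II-B)} holds;
\item[\rm (b)] for every sufficiently large $L$, and for every $L$ satisfying
Assumption 1, if {\rm (II-A)} holds with strict inequality;
\item[\rm (c)] exactly when
$\sqrt{(\alpha_1\alpha_2-\alpha_0)/\tilde\alpha_1}\in\Lambda_L$, if {\rm (II-A)}
holds with equality.
\end{itemize}}

\section{Examples}
{\bf The extended Gray--Scott model.~}
The trace and the principal minors of $A=(A_{il})$ give
$\alpha_2=\tilde\alpha_1-A_{33}$ and
$\alpha_1=\tilde\alpha_0-\tilde\alpha_1A_{33}-A_{13}A_{31}-A_{23}A_{32}$.
Therefore
\begin{align*}
\kappa=A_{13}A_{31}+A_{23}A_{32},
\end{align*}
the total gain of the two-step loops through the diffuser. (This sum also occurs
in the wave instability conditions of \cite{Hata2014}, for two or more
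diffusers.) The Gray--Scott Jacobian in \cite{Miyazako2013} has
$A_{13}=A_{31}=0$ and $A_{23},A_{32}>0$ for positive rate constants, so
$\kappa>0$. At any equilibrium where $A$ is Hurwitz and $\tilde A$ is not, that
model is thus Type-I Turing unstable exactly when the eigenvalues of $\tilde A$
are not real, whatever the value of $L$.

\medskip\noindent
{\bf The equality case.~}
Take
\begin{align*}
A=\begin{bmatrix}0&1&0\\-5&-1&1\\-1&3&0\end{bmatrix},\qquad
d(s)=s^3+s^2+2s+1,\qquad n(s)=s^2+s+5 .
\end{align*}
Then (I) holds, (II-A) holds with equality, and $H(\lambda)=(\lambda-1)^2$. The
root locus touches the imaginary axis at $\lambda=1$ and never crosses it, so
Assumption 1 holds vacuously. Yet the system is Type-I Turing unstable on
$\Lambda_L$ only when $L/(\pi\sqrt\mu)$ is an integer. In the equality case,
\cite[Lemma 3]{Miyazako2013} must therefore be read with a continuous gain.
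Theorem 1 is unaffected.

\section{Conclusion}
For stable local reactions, placing the origin at $\max(0,\beta)$ gives the
characteristic cubic of every mode positive coefficients. One Hurwitz determinant
then decides whether the root locus reaches the critical line. Condition (II-A)
comes from the inequality of arithmetic and geometric means, and condition (II-B)
says that an affine function has negative slope. The same determinant also
settles the question on a finite interval.

\appendix
\section{Proof of Theorem 2}
\label{app}
Definition 1 and (I) both require $A$ to be Hurwitz, so assume this. We claim
that, for either choice of $\Lambda$,
\begin{align}
\text{Type-I instability on }\Lambda
\iff H(\lambda)\le0\ \text{ for some }\lambda\in\Lambda .
\label{exact}
\end{align}
By Lemma 2, the right side says that $\rho\ge\gamma$ somewhere on $\Lambda$, and
Definition 1 clearly implies this. Conversely, suppose that $\rho\ge\gamma$
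somewhere on $\Lambda$. It suffices to show that $\rho$ attains its supremum on
$\Lambda$, which is immediate if the supremum is $\gamma$.

Otherwise $\rho$ takes a value $\theta>\gamma$ on $\Lambda$. The proof of Lemma 2
used only $\gamma\ge0$ and $\gamma\ge\beta$, so the lemma also holds with
$\theta$ in place of $\gamma$. The coefficient of $\lambda^2$ in (\ref{H}) is
then $n'(\theta)>n'(\gamma)\ge0$, and so $\rho(\lambda)<\theta$ for all large
$\lambda$. The roots of a monic polynomial depend continuously on its
coefficients, so $\rho$ is continuous. Thus
$\{\lambda\in\Lambda:\rho(\lambda)\ge\theta\}$ is non-empty and compact, and
$\rho$ attains its supremum there. This proves (\ref{exact}).

\smallskip
The proof of Theorem 1 showed that (\ref{test}) holds exactly when (II-A) or
(II-B) does. With (\ref{exact}) and $H(0)>0$, this gives the first two
assertions. It remains to apply (\ref{exact}) to $\Lambda_L$.

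\smallskip\noindent
(a) Here $H(\lambda)=H(0)-\kappa\lambda$ with $\kappa>0$, so $H(\lambda_k)<0$ for
large $k$.

\smallskip\noindent
(b) Here $H<0$ on a non-empty open interval of positive gains. The numbers
$\sqrt{\lambda_k}$ are the non-negative multiples of $\pi\sqrt\mu/L$, so this
interval meets $\Lambda_L$ for all large $L$. Also, $\rho>0$ on the interval
while $\rho(\infty)<0$. Assumption 1 therefore yields a finite $k$ with
$\rho(\lambda_k)>0=\gamma$, that is, $H(\lambda_k)<0$.

\smallskip\noindent
(c) Here
$H(\lambda)=\tilde\alpha_1\bigl(\lambda-
\sqrt{(\alpha_1\alpha_2-\alpha_0)/\tilde\alpha_1}\,\bigr)^2$, which is positive
except at its double root. $\hfill\Box$

\end{document}
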